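\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{A Sharp Bandwidth Threshold for Representing\\ Determinantal Point Processes by Sum-Product Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphical models of bounded treewidth have small sum-product networks (SPNs). We show that determinantal point processes behave differently, and we locate the width at which they become hard. Every L-ensemble on $n$ variables whose kernel has bandwidth two has an SPN of size $O(n^2)$. At bandwidth three there are positive definite kernels that require SPNs of size $2^{\Omega(n)}$. This holds even if each probability may be wrong by a factor $2^{cn}$, for a small constant $c>0$. The same kernels have decomposable circuits of size $O(n)$ once negative parameters are allowed. For rank-width, the threshold lies between one and two. The hard kernels are obtained by a probabilistic argument and are exponentially ill-conditioned. Such conditioning is necessary: at any fixed bandwidth, SPN size is polynomial in $n$ and the condition number.
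\end{abstract}

\section{INTRODUCTION}

Determinantal point processes (DPPs) and probabilistic circuits (PCs) both support exact marginal inference, the first through linear algebra and the second through restrictions on a computation graph. Zhang, Holtzen and Van den Broeck \cite{ZHV} initiated the comparison of the two models. They proved exponential lower bounds for representing L-ensembles by two classes of deterministic circuits. They also observed that a lower bound for sum-product networks (SPNs) applies to the DPP of uniform spanning trees. On the positive side, they gave small SPNs for kernels that are diagonal plus rank one. They asked whether L-ensembles in general have small decomposable circuits, and what negative parameters contribute.

These results leave a wide gap. The easy kernels pass one number across any cut, while the spanning-tree example lives on a complete graph. Experience with graphical models suggests that hardness should require high connectivity, and that a kernel in which each item interacts with only a few neighbors on a line should be easy.

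This paper shows that three neighbors on each side suffice for exponential hardness, and that two do not. Table~\ref{tab} summarizes the results. Since every distribution on $n$ bits has an SPN of size $O(2^n)$, the lower bound is optimal up to the constant in the exponent. It applies to all SPNs, with no assumption of determinism, smoothness or a fixed variable order. It concerns exact representation and pointwise relative error. We also show that it fails for total variation distance.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Kernel & SPN & Decomposable PC, signed parameters\\
\midrule
rank-width $\le1$ & $O(n)$ & $O(n)$\\
bandwidth $\le2$ & $O(n^2)$ & $O(n)$\\
rank-width $\le2$ & $2^{\Theta(n)}$ & $O(n)$\\
bandwidth $\le3$ & $2^{\Theta(n)}$ & $O(n)$\\
bandwidth $\le3$, condition number $\le\kappa$ & $\kappa^{\Omega(1)}$ and $O(n\kappa^6)$ & $O(n)$\\
\bottomrule
\end{tabular}
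\caption{Worst-case size of an exact representation of an L-ensemble on $n$ variables. The lower bound in the last row is for large $\kappa\le 2^n$.}
\label{tab}
\end{table}

Section~\ref{sec:bg} fixes definitions and reviews earlier work. Section~\ref{sec:up} constructs circuits for narrow kernels. Section~\ref{sec:low} proves the lower bound, which is our main result. Section~\ref{sec:persp} discusses its consequences and limits. The technical lemmas are proved in the appendix.

\section{BACKGROUND AND MOTIVATION}\label{sec:bg}

\subsection{PROBABILISTIC REPRESENTATIONS}

We identify an assignment $\x\in\{0,1\}^n$ with the set of items $i$ that have $x_i=1$.

\begin{defn}
Let $L\in\R^{n\times n}$ be symmetric and positive semidefinite. Write $F_L(\x)=\det(L_\x)$ for its principal minor indexed by $\x$. The \emph{L-ensemble} with kernel $L$ is the distribution $P_L(\x)=F_L(\x)/\det(I+L)$ \cite{KT}.
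\end{defn}

\begin{defn}
A \emph{PC} is a rooted directed acyclic graph of weighted sums and products. Its leaves are literals $X_i$, literals $\overline{X_i}=1-X_i$, or nonnegative constants. Its \emph{size} is its number of edges. The \emph{scope} of a node is the set of variables below it. A PC is \emph{decomposable} if the children of each product have disjoint scopes. An \emph{SPN} is a decomposable PC with nonnegative weights.

For $K\ge1$, a PC $\A$ \emph{$K$-approximates} $L$ if there is $\alpha>0$ such that
\[
F_L(\x)\le\alpha\A(\x)\le K F_L(\x)\qquad\text{for all }\x\in\{0,1\}^n .
\]
When $K=1$ we say that $\A$ \emph{represents} $L$.
\end{defn}

For example, a circuit that gets every probability right within a factor $\sqrt K$ in either direction is a $K$-approximation.

\begin{defn}
The kernel $L$ has \emph{bandwidth} at most $b$ if $L_{ij}=0$ whenever $|i-j|>b$. A \emph{vtree} is a rooted binary tree whose leaves are the items, and we identify each node with its set $Y$ of leaves. The kernel has \emph{rank-width} at most $r$ if, for some vtree, every block $L_{Y,[n]\setminus Y}$ has rank at most $r$.
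\end{defn}

This is the real analogue of the rank-width of Oum and Seymour \cite{OS}. Joining the items from left to right shows that rank-width is at most bandwidth. The diagonal plus rank one kernels of \cite{ZHV} have rank-width at most one.

\subsection{EARLIER WORK AND MOTIVATING QUESTIONS}

The SPN bound in \cite{ZHV} is $2^{\Omega(\sqrt n)}$ in the number $n$ of variables, and rests on a theorem of Martens and Medabalimi \cite{MM}. Chattopadhyay et al.\ \cite{CDGM} later proved a $2^{\Omega(n)}$ monotone lower bound for a spanning-tree polynomial on expanders. Lower bounds for undirected spanning trees transfer to L-ensembles. Indeed, spanning trees are the largest sets with positive probability when the kernel is the Gram matrix of the edge incidence vectors, and an SPN can be restricted to sets of one size at polynomial cost. So the mere existence of hard L-ensembles is not our contribution.

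A related line of work measures the value of subtraction. Loconte et al.\ \cite{Loc} separated squared signed circuits from structured SPNs using unique disjointness on a graph. Cavalar et al.\ \cite{CFMSY} obtained an optimal $2^{\Omega(n)}$ separation from unrestricted monotone circuits. Gon\c calves and Zuidberg Dos Martires \cite{GZ} carried this over to decomposable PCs. These $2^{\Omega(n)}$ bounds use expanders to force many interactions across every balanced cut. At constant width, Glasser et al.\ \cite{Gl} showed that signed tensor trains can have unbounded nonnegative tensor-train rank. That result concerns a single chain rather than general circuits.

On the algorithmic side, all DPPs have small probabilistic \emph{generating} circuits \cite{ZJV}, which need not be decomposable or nonnegative. Bounded treewidth of the kernels makes products of DPPs tractable \cite{OM}, by a dynamic program that uses cancellation. We therefore ask:
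\begin{description}
\item[(Q1)] Does a kernel of bounded width always have a small SPN?
\item[(Q2)] If not, at what width does this fail, and which property of the kernel is responsible?
\end{description}
To our knowledge, no superpolynomial SPN lower bound was previously known for kernels of bounded width.

\section{NARROW KERNELS AS PCs}\label{sec:up}

We begin with the cases in which small circuits exist.

\begin{thm}\label{thm:up}
Let $L$ be an $n\times n$ kernel.
\begin{enumerate}
\item If $L$ has rank-width at most $r$, then a decomposable PC with signed parameters and size $O(64^r n)$ represents $L$.
\item If $L$ has rank-width at most one, then an SPN of size $O(n)$ represents $L$.
\item If $L$ has bandwidth at most two, then an SPN of size $O(n^2)$ represents $L$.
\end{enumerate}
\end{thm}

For $Y\subseteq[n]$, let $W_Y$ be the span of the functions of $\x_Y$ obtained from $F_L$ by fixing the other variables. The first lemma below bounds its dimension. The second is a form of the fact that nonnegative matrices of rank two have nonnegative rank two \cite{CR}.

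\begin{lem}\label{lem:rank}
If $L_{Y,[n]\setminus Y}$ has rank at most $r$, then $\dim W_Y\le\binom{2r}{r}$.
\end{lem}

\begin{lem}\label{lem:anchor}
Let $W$ be a space of functions on a finite set. Suppose that $W$ has dimension $a\in\{1,2\}$ and is spanned by nonnegative functions. Then there are nonnegative $\varphi_1,\dots,\varphi_a\in W$ and points $y_1,\dots,y_a$ such that $f=\sum_i f(y_i)\varphi_i$ for all $f\in W$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Part 1 is the usual hierarchical tensor decomposition \cite{Gr}. Choose a basis of $W_Y$ at every vtree node $Y$, with $F_L$ as the basis at the root. If $Y$ has children $Y_1,Y_2$, then $W_Y\subseteq W_{Y_1}\otimes W_{Y_2}$. So each basis function at $Y$ is a weighted sum of products of basis functions at its children. By Lemma~\ref{lem:rank}, this takes $O(\binom{2r}{r}^3)$ edges per node. At a leaf, each basis function is a combination of $X_i$ and $\overline{X_i}$.

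For Part 2, use the bases of Lemma~\ref{lem:anchor} below the root. The weights in the expansion of a nonnegative $f\in W_{Y_1}\otimes W_{Y_2}$ are then values of $f$, so they are nonnegative.

For Part 3, the idea is that an absent item nearly disconnects the kernel. For $j\le n$, let $V_j$ be the span of the functions of $x_1,\dots,x_{j-1}$ obtained from $F_L$ by setting $x_j=0$ and fixing the later variables. Let $V_{n+1}$ be the span of $F_L$. After item $j$ is deleted, only the entry $L_{j-1,j+1}$ can join the earlier items to the later ones. Hence $\dim V_j\le2$ by Lemma~\ref{lem:rank}, and we take a basis from Lemma~\ref{lem:anchor}. Splitting on the position of the last zero, every nonnegative $f\in V_j$ satisfies
\[
f=f(1,\dots,1)\prod_{l<j}X_l+\sum_{i<j}f(X_1,\dots,X_{i-1},0,1,\dots,1)\,\overline{X_i}\prod_{i<l<j}X_l .
\]
The function $f(\cdot,0,1,\dots,1)$ in the $i$th summand is a nonnegative element of $V_i$. It is therefore a nonnegative combination of the basis of $V_i$. The products of consecutive literals cost $O(n^2)$ edges in total, and each of the $O(n)$ basis functions costs $O(n)$ further edges.
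\end{proof}

At larger bandwidth, small SPNs still exist when the kernel is well conditioned.

\begin{thm}\label{thm:cond}
Let $L$ be positive definite, with bandwidth at most $b\ge1$ and condition number at most $\kappa$. Then an SPN of size $O_b\big(n\,\kappa^{b(b+1)/2}\big)$ represents $L$ exactly.
\end{thm}

The circuit performs Gaussian elimination and rounds the current Schur complement to a grid at random. Determinants are affine along rank-one directions, so the rounding introduces no error in expectation. The proof is in the appendix.

\section{A BARRIER AT BANDWIDTH THREE}\label{sec:low}

We now show that the widths in Parts 2 and 3 of Theorem~\ref{thm:up} cannot be increased.

\begin{thm}\label{thm:main}
There is a constant $c>0$ such that, for all large $n$, some $n\times n$ kernel $L$ has the following properties.
\begin{enumerate}
\item It has bandwidth at most three and rank-width at most two.
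\item Its entries are integer multiples of $2^{-10n}$, and its eigenvalues lie in $[2^{-10n},22]$.
\item Every SPN that $2^{cn}$-approximates $L$ has size at least $2^{cn}$.
\end{enumerate}
\end{thm}

We first describe the idea. The kernel encodes a calculation in which input bits $\xi$ control additions and multiplications of real numbers. If the calculation returns $s(\xi)$, the corresponding minor is essentially $(s(\xi)-\beta)^2$ for a fixed $\beta$. Its value at distance $\delta$ from $\beta$ is thus far larger than its value very close to $\beta$.

A small SPN is a sum of few nonnegative products. We show that no single product can imitate this behavior. Up to an error of order $\delta^4$, times a polynomial in $n$, its weight at distance $\delta$ is at most eight times its weight near $\beta$. The reason is that mixing addition with multiplication destroys fine structure. A total weight of order $\delta^2$ at distance $\delta$ then requires many products.

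Comparing the weight of a product on two sets of inputs is the corruption method of communication complexity, as in Razborov \cite{Raz}. The smoothing step is an elementary Fourier estimate, in the spirit of mixing in quasirandom groups \cite{Gow}.

\subsection{THE HARD KERNEL}

Fix $q=2^{25}$ and $\gamma=1/(2q)$. We make no attempt to optimize constants. Throughout this section $k$ is a large integer, and all bits $\xi_i$ are independent and uniform. We need integer weights whose subset sums are well spread, even when only a small fraction of the weights is used. Random weights work, by a standard small-bias argument (compare \cite{AR}).

\begin{lem}\label{lem:weights}
There is $c_0\in(0,10^{-3}]$ with the following property. For all large $k$ there are a prime $N\in[2^{c_0k},2^{2c_0k}]$ and $w_1,\dots,w_k\in\{0,\dots,N-1\}$ such that
\[
\Pr\Big[\sum_{i\in J}w_i\xi_i=z\Big]\le\frac2N\qquad\text{for all }z\in\Z\text{ and all }J\subseteq[k]\text{ with }|J|\ge\gamma k .
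\]
\end{lem}

\paragraph{The calculation.}
Put
\[
m=32k,\qquad \rho=\frac1{mN},\qquad \delta=N^{-3/4}.
\]
Divide the \emph{sites} $1,\dots,m$ into $32$ consecutive \emph{segments} of length $k$. Sites in odd segments are \emph{additive}, and sites in even segments are \emph{multiplicative}. If $i$ is the $l$th site of its segment, let $u_i=\rho w_l$, so that $0\le u_i<1/m$. For $\xi\in\{0,1\}^m$, let $\sigma_\ell(\xi)$ be the sum of $u_i\xi_i$ over segment $\ell$. Define
\[
\Phi(\sigma_1,\dots,\sigma_{32})=\sum_{\ell\text{ odd}}\sigma_\ell\exp\Big(\sum_{\ell'<\ell,\ \ell'\text{ even}}\sigma_{\ell'}\Big),
\qquad s(\xi)=\Phi\big(\sigma_1(\xi),\dots,\sigma_{32}(\xi)\big).
\]
We have $0\le\sigma_\ell(\xi)\le1/32-\rho$. On the box $[0,1/32]^{32}$, the function $\Phi$ takes values in $[0,1)$, and all its partial derivatives lie in $[0,2]$.

Choose $y\in[0,1)$ so that $\mathcal I_1=[y,y+\rho]$ is a most likely closed interval of length $\rho$ for $s(\xi)$. Call its probability $p$. Since $1/\rho$ such intervals cover $[0,1]$, we have $p\ge\rho$. Set
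\[
\beta=y-\delta,\qquad \mathcal I_0=[\beta-64\rho,\ \beta+65\rho].
\]
Then $|\beta|\le1$. By the choice of $y$, we also have $\Pr[s(\xi)\in\mathcal I_0]\le129p$.

\paragraph{The vectors.}
Let $d=4m+2$, and let $\e_1,\dots,\e_d$ be the standard basis of $\R^d$. The items are vectors in $\R^d$, listed in \emph{steps} $2,\dots,d+1$.
\begin{itemize}
\item Step $2$ contains $\e_2+\beta\e_1$, and step $d+1$ contains $\e_d$.
\item Each step $j\in\{3,\dots,d\}$ contains $\e_j-\e_{j-2}$.
\item A multiplicative site $i$ sits at step $j=4i+1$. It adds to that step a second vector, $\e_j-\exp(u_i)\e_{j-2}$.
\item An additive site $i$ sits at step $j=4i+2$. It adds to that step a second vector, $\e_j-\e_{j-2}-u_i\e_{j-1}$.
\end{itemize}
There are $n=d+m=160k+2$ items. The \emph{two items of a site} are the two vectors at its step. Let $G$ be the Gram matrix of all the items. Let $L$ be $G+2^{-9n}I$, with each entry rounded to the nearest multiple of $2^{-10n}$. Write $F=F_L$.

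For $\xi\in\{0,1\}^m$, the assignment $\x^\xi$ selects one item from each step. At site $i$ it selects the first vector if $\xi_i=0$ and the second if $\xi_i=1$.

\begin{lem}\label{lem:kernel}
The kernel $L$ has Properties 1 and 2 of Theorem~\ref{thm:main}. Moreover:
\begin{enumerate}
\item[(a)] For all $\xi$, we have $(s(\xi)-\beta)^2\le F(\x^\xi)\le(s(\xi)-\beta)^2+8^{-n}\le5$.
\item[(b)] If $\x$ contains both items of at least $D$ sites, then $F(\x)\le3^n(2/m)^{2D}+8^{-n}$.
\end{enumerate}
\end{lem}

\subsection{PRODUCTS CANNOT RESOLVE THE ZERO}

Call $T:\{0,1\}^n\to\R_{\ge0}$ a \emph{fine product} if
\[
T(\x)=\prod_{a=1}^q T_a(\x_{Y_a}),
\]
where the $T_a$ are nonnegative and the \emph{parts} $Y_1,\dots,Y_q$ partition $[n]$, with $|Y_a|\le k/128$. Different fine products may use different partitions. The next lemma iterates the standard decomposition of monotone circuits \cite{RY,MM}.

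\begin{lem}\label{lem:decomp}
A function computed by an SPN of size $S$ on these $n$ variables is a sum of at most $(2S+1)^q$ fine products.
\end{lem}

The analytic core of the argument is the following shift inequality. It assumes no smoothness of the densities involved.

\begin{lem}\label{lem:shift}
Let $\mu_1,\dots,\mu_{32}$ be measures on $[0,1]$, each with total mass at most $1$ and density at most $\Lambda$. Let $\mu$ be their product. For every Borel set $E\subseteq\R$ and every $0<\delta\le1$,
\[
\mu\{\Phi\in E+\delta\}\le8\,\mu\{\Phi\in E\}+\big(16\Lambda^3\sqrt\delta\big)^8 .
\]
\end{lem}

We now apply it to a fine product with an arbitrary partition.

\begin{prop}\label{prop:term}
If $T$ is a fine product and $T(\x)\le F(\x)$ for all $\x$, then
\[
\E\big[T(\x^\xi)\one\{s(\xi)\in\mathcal I_1\}\big]\le8\,\E\big[T(\x^\xi)\one\{s(\xi)\in\mathcal I_0\}\big]+2^{59}m^{24}\delta^4 .
\]
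\end{prop}

\begin{proof}
Call a site \emph{split} if its two items lie in different parts.

\emph{Case 1: at least $k/4$ sites are split.} We show that $\E[T(\x^\xi)]$ is itself negligible. Color the parts red or blue at random. For some coloring, the set $J$ of sites with one item of each color has size at least $k/8$. Fix this coloring.

Let $\xi$ and $\xi'$ be uniform, equal outside $J$, and independent on $J$. Conditioning on their common coordinates and applying Jensen's inequality gives
\[
\big(\E\,T(\x^\xi)\big)^2\le\E\big[T(\x^\xi)T(\x^{\xi'})\big].
\]
By Hoeffding's inequality, $\xi$ and $\xi'$ differ at fewer than $|J|/4$ sites with probability at most $e^{-|J|/8}\le e^{-k/64}$. In that event we bound the product by $25$, using Lemma~\ref{lem:kernel}(a).

Otherwise they differ at $k/32$ or more sites. Exchange the blue coordinates of $\x^\xi$ and $\x^{\xi'}$ to obtain $\x'$ and $\x''$. Since $T$ is a red factor times a blue factor,
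\[
T(\x^\xi)T(\x^{\xi'})=T(\x')T(\x'')\le F(\x')F(\x'').
\]
At every site where $\xi$ and $\xi'$ differ, one of $\x',\x''$ contains both items. So one of them contains both items of at least $k/64$ sites. By Lemma~\ref{lem:kernel}(b), for large $k$,
\[
F(\x')F(\x'')\le4^n\big(3^n(2/m)^{k/32}+8^{-n}\big)\le2^{1-n}.
\]
Altogether $\E\,T(\x^\xi)\le6e^{-k/128}$. This is at most $6\delta^4$, because $\delta^4=N^{-3}\ge2^{-6c_0k}$ and $c_0\le10^{-3}$.

\emph{Case 2: fewer than $k/4$ sites are split.} We assign distinct parts to the $32$ segments, one segment at a time. Segment $\ell$ has at least $3k/4$ unsplit sites. The parts already assigned hold at most $31k/128<k/4$ items. So at least $k/2$ unsplit sites of the segment lie in unassigned parts. One such part contains both items of every site in some subset $J_\ell$ of the segment, with $|J_\ell|\ge k/(2q)=\gamma k$. Assign that part to segment $\ell$.

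Condition on all the bits outside $J_1\cup\dots\cup J_{32}$. The assigned parts are distinct, and $T(\x^\xi)\le5$ for all $\xi$. After dividing each factor by its maximum, we can therefore write
\[
T(\x^\xi)=C\prod_{\ell=1}^{32}g_\ell(\xi_{J_\ell}),\qquad 0\le C\le5,\quad 0\le g_\ell\le1 .
\]
Let $\tilde\sigma_\ell$ be $\sigma_\ell(\xi)$ plus an independent uniform variable on $[0,\rho)$. Put $\tilde s=\Phi(\tilde\sigma_1,\dots,\tilde\sigma_{32})$. The derivative bounds on $\Phi$ give $s(\xi)\le\tilde s\le s(\xi)+64\rho$.

Define $\mu_\ell(B)=\E[g_\ell\,\one\{\tilde\sigma_\ell\in B\}]$ under the conditioning. The variable $\sigma_\ell$ takes values in $\rho\Z$, each with conditional probability at most $2/N$ by Lemma~\ref{lem:weights}. Hence $\mu_\ell$ has mass at most $1$ and density at most $2/(N\rho)=2m$. By independence, for every Borel set $B$,
\[
\E\big[T(\x^\xi)\one\{\tilde s\in B\}\big]=C\,\mu\{\Phi\in B\}.
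\]
Take $E=[\beta,\beta+65\rho]$. If $s(\xi)\in\mathcal I_1$, then $\tilde s\in E+\delta$. If $\tilde s\in E$, then $s(\xi)\in\mathcal I_0$. Lemma~\ref{lem:shift} with $\Lambda=2m$ now gives the claimed inequality under the conditioning, with error at most
\[
5\big(16(2m)^3\sqrt\delta\big)^8\le2^{59}m^{24}\delta^4 .
\]
Averaging over the conditioned bits completes the proof.
\end{proof}

\subsection{NO SMALL SPNs FOR THE HARD KERNEL}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $n=160k+2$, and let $L$ be the kernel above. Suppose that an SPN of size $S$ $K$-approximates $L$, where $K\le N^{1/4}$. By Lemma~\ref{lem:decomp}, there is a function $A$ with $F\le A\le KF$ that is a sum of $M\le(2S+1)^q$ fine products.

Each of these products, divided by $K$, is at most $F$. Apply Proposition~\ref{prop:term} to each of them and add:
\[
\E\big[A(\x^\xi)\one\{s(\xi)\in\mathcal I_1\}\big]\le8\,\E\big[A(\x^\xi)\one\{s(\xi)\in\mathcal I_0\}\big]+2^{59}MKm^{24}\delta^4 .
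\]
We bound both expectations using Lemma~\ref{lem:kernel}(a). If $s(\xi)\in\mathcal I_1$, then $F(\x^\xi)\ge\delta^2$. If $s(\xi)\in\mathcal I_0$, then $F(\x^\xi)\le65^2\rho^2+8^{-n}\le66^2\rho^2$. Therefore
\[
\delta^2p\le8\cdot66^2\cdot129\,K\rho^2p+2^{59}MKm^{24}\delta^4 .
\]
Since $K\rho^2\le N^{-7/4}=\delta^2N^{-1/4}$, the first term on the right is at most $\delta^2p/2$ for large $k$. Using $p\ge\rho$, we obtain
\[
(2S+1)^q\ge M\ge\frac{\rho}{2^{60}Km^{24}\delta^2}\ge\frac{N^{1/4}}{2^{60}m^{25}} .
\]
Here $q$ is a constant and $N\ge2^{c_0k}$. So for a small enough constant $c>0$ we have both $2^{cn}\le N^{1/4}$ and $S\ge2^{cn}$.

For other values of $n$, take the largest $k$ with $160k+2\le n$ and append an identity block. This preserves Properties 1 and 2. Setting the new variables to zero turns an SPN for the padded kernel into one for the original kernel. The bound follows after decreasing $c$.
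\end{proof}

Padding also shows that Theorem~\ref{thm:cond} must depend polynomially on the condition number.

\begin{cor}
There is $c'>0$ such that, for all large $\kappa$ and all $n\ge\log_2\kappa$, some $n\times n$ kernel of bandwidth at most three and condition number at most $\kappa$ requires SPNs of size at least $\kappa^{c'}$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} in dimension $n_0=\lfloor(\log_2\kappa)/11\rfloor$ and append an identity block. The condition number is at most $22\cdot2^{10n_0}\le\kappa$.
\end{proof}

\section{PERSPECTIVES}\label{sec:persp}

Our answers to (Q1) and (Q2) can be summarized in three points.
\begin{enumerate}
\item All kernels of bandwidth two, and all kernels of rank-width one, have polynomial-size SPNs. Increasing either width by one allows exponential size.
\item At these larger widths, negative parameters reduce the worst-case size from $2^{\Theta(n)}$ to $O(n)$.
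\item At fixed bandwidth, superpolynomial SPN size requires a superpolynomial condition number.
\end{enumerate}

\subsection{WHICH APPROXIMATIONS REMAIN POSSIBLE}

Zhang et al.\ \cite{ZHV} proposed approximating L-ensembles by mixtures of diagonal plus rank one L-ensembles. A mixture with $M$ such components has an SPN of size $O(Mn)$. By Theorem~\ref{thm:main}, it needs $M=2^{\Omega(n)}$ to $2^{cn}$-approximate our kernels.

Total variation distance is more forgiving. For $\eta>0$ we have $F_{L+\eta I}\ge F_L$ and $\det(I+L+\eta I)\le(1+\eta)^n\det(I+L)$. Hence $P_{L+\eta I}\ge(1+\eta)^{-n}P_L$ pointwise, and the two distributions are within distance $n\eta$. Take $\eta=\varepsilon/n$ and apply Theorem~\ref{thm:cond} to $L+\eta I$. It follows that every kernel of fixed bandwidth and bounded norm is within total variation distance $\varepsilon$ of an SPN of size $\mathrm{poly}(n/\varepsilon)$. This includes the hard kernels. Their difficulty lies in rare events, which matter when one conditions on unlikely evidence or needs a worst-case guarantee on log-likelihood.

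\subsection{DISCUSSION AND CONCLUSION}

Our results do not address signed circuits for kernels of large rank-width. They also leave two questions about narrow kernels.
\begin{enumerate}
\item What is the true exponent of $\kappa$ at bandwidth $b\ge3$? Our bounds place it between a very small constant and $b(b+1)/2$.
\item Does hardness persist if the kernel is constant along each of its diagonals?
\end{enumerate}

Graph width alone does not determine whether a DPP has a small SPN. Once the bandwidth reaches three, a determinant can carry real numbers along a chain with exponential precision. A signed circuit follows this calculation with constantly many nodes per item, while an SPN may need exponentially many.

\appendix
\section{LEMMAS AND PROOFS}

\subsection{THE UPPER BOUNDS}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
First suppose that $L$ is positive definite. Write $L_{Y,[n]\setminus Y}=UV^T$, where $U$ and $V$ have $r$ columns. For $S\subseteq Y$ and $T\subseteq[n]\setminus Y$, let $U_S$ and $V_T$ be the corresponding sets of rows. Put $P=U_S^TL_S^{-1}U_S$ and $Q=V_T^TL_T^{-1}V_T$. The Schur complement and Cauchy--Binet formulas give
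\[
\det L_{S\cup T}=\det L_S\,\det L_T\,\det(I_r-PQ)
=\sum_{\substack{J,J'\subseteq[r]\\|J|=|J'|}}(-1)^{|J|}\big(\det L_S\det P_{J,J'}\big)\big(\det L_T\det Q_{J',J}\big).
\]
Each of the $\binom{2r}{r}$ summands is a function of $S$ times a function of $T$. For semidefinite $L$, apply this to $L+\eta I$ and let $\eta\to0$. The rank of the matrix $(\det L_{S\cup T})_{S,T}$ cannot increase in the limit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
In dimension one, rescale a nonzero nonnegative function. In dimension two, take a nonnegative basis $f,g$. The vectors $v(y)=(f(y),g(y))$ lie in the nonnegative quadrant and span the plane. Let $v(y_1)$ and $v(y_2)$ be nonzero vectors with the two extreme directions. Then
\[
v(y)=\varphi_1(y)v(y_1)+\varphi_2(y)v(y_2)
\]
with unique coefficients $\varphi_i(y)\ge0$. These coefficients are linear in $v(y)$, so $\varphi_1,\varphi_2\in W$. The required identity holds for $f$ and $g$, and hence on all of $W$.
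\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Let $\lambda$ be the least eigenvalue of $L$. Put
\[
B=\frac{b(b+1)}2,\qquad \eta=\frac{\lambda}{2b},\qquad \nu=\frac{\eta}{2B}.
\]
Let $L^{(i)}$ be the submatrix on $\{i,\dots,n\}$. Let $\Delta_i$ be the diagonal matrix on the same indices whose entry at $l$ is $\eta\max(0,i+b-l)$. The \emph{leading block} consists of the first $b$ of these indices, or of all of them if fewer remain.

Call a symmetric matrix $H$ \emph{admissible at $i$} if $H-L^{(i)}$ is supported on the leading block and
\[
\lambda I-\Delta_i\preceq H\preceq\kappa\lambda I+\Delta_i .
\]
Since $\Delta_i\preceq\lambda I/2$, such an $H$ is positive definite and satisfies $\|H-L^{(i)}\|\le\kappa\lambda$.

The matrices $\e_l\e_l^T$ and $(\e_l+\e_{l'})(\e_l+\e_{l'})^T$, for $l<l'$ in the leading block, form a basis of the symmetric matrices on that block. There are at most $B$ of them, each of rank one and norm at most $2$. The coordinates of $H-L^{(i)}$ in this basis are at most $b\kappa\lambda$ in absolute value. Call an admissible $H$ a \emph{state} if these coordinates lie in $\nu\Z$. There are at most $(8b^2B\kappa+1)^B$ states at each $i$, and $L$ is a state at $1$.

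We build one SPN node computing $F_H$ for each state $H$, working backwards from the empty matrix at $n+1$. Let $H^0$ be $H$ with index $i$ deleted, and let $H^1$ be the Schur complement of the entry $H_{ii}$. Then
\[
F_H=\overline{X_i}\,F_{H^0}+H_{ii}\,X_i\,F_{H^1},\qquad H_{ii}>0 .
\]
Row $i$ of $H$ vanishes beyond column $i+b$. So $H^0$ and $H^1$ differ from $L^{(i+1)}$ only on its leading block. Both satisfy the two matrix inequalities above with index $i$ deleted. For $H^1$, this follows from $v^TH^1v=\min_{a\in\R}(a,v)^TH(a,v)$.

Let $H'$ be either $H^0$ or $H^1$. Round each coordinate of $H'-L^{(i+1)}$ independently to an adjacent multiple of $\nu$, preserving its mean. This changes $H'$ only on the leading block, and by norm at most $2B\nu=\eta$. On that block, $\Delta_{i+1}$ exceeds $\Delta_i$ by exactly $\eta I$. Hence every outcome is a state at $i+1$.

Every principal minor is affine in each coordinate separately, because the basis matrices have rank one. Therefore $F_{H'}$ is exactly a convex combination of at most $2^B$ functions that have already been built. Each state thus costs $O(2^B)$ edges, which gives the stated size.
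\end{proof}

\subsection{THE LOWER BOUND}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Put $\theta=\gamma/200$. Choose $c_0\in(0,10^{-3}]$ so small that $2c_0<\gamma/2$ and $\cos(\pi\theta)^{\gamma/2}\le2^{-2c_0}$. For large $k$, Bertrand's postulate gives a prime $N$ in the stated range, and $N\ge1/\theta$. Choose the $w_i$ independently and uniformly.

Fix $t\in\{1,\dots,N-1\}$. Call $i$ \emph{bad for $t$} if $tw_i/N$ is at distance less than $\theta$ from an integer. These events are independent, and each has probability at most $3\theta$. With $h=\lceil\gamma k/2\rceil$, the probability that at least $h$ indices are bad is at most
\[
\binom kh(3\theta)^h\le(6e\theta/\gamma)^h\le2^{-\gamma k/2}.
\]
Since $N2^{-\gamma k/2}<1$, some choice of weights has fewer than $h$ bad indices for every $t$. Fix that choice.

If $|J|\ge\gamma k$, then for each $t$ at least $\gamma k/2$ indices in $J$ are not bad. Hence
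\[
\Big|\E\exp\Big(\frac{2\pi\mathrm it}{N}\sum_{i\in J}w_i\xi_i\Big)\Big|
=\prod_{i\in J}\Big|\cos\frac{\pi tw_i}{N}\Big|\le\cos(\pi\theta)^{\gamma k/2}\le\frac1N .
\]
By Fourier inversion modulo $N$, every residue of the sum has probability at most $2/N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
\emph{Widths.} A vector at step $j$ is supported on the coordinates $j-2,j-1,j$. So items whose steps differ by three or more are orthogonal, and the corresponding entries of $L$ are zero. Distinct sites are at least three steps apart. Any three consecutive steps therefore hold at most four items, and the bandwidth is at most three.

For rank-width, take the vtree that pairs the two items of each site and then joins the steps from left to right. It suffices to consider the cut between steps $j$ and $j+1$. A nonzero entry across this cut joins steps $(j-1,j+1)$, $(j,j+1)$ or $(j,j+2)$. If step $j$ holds a site, at most two columns are nonzero. If step $j+1$ holds a site, at most two rows are nonzero. Otherwise one row and one column cover all the nonzero entries. In each case the rank is at most two.

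\emph{Rounding.} Every vector has squared norm at most $3$, and each row of $G$ has at most seven nonzero entries. Thus $\|G\|\le21$, and the rounding error has norm at most $4\cdot2^{-10n}$. It follows that
\[
G+2^{-10n}I\preceq L\preceq G+2^{-8n}I ,
\]
which gives Property 2. Comparing eigenvalues of principal submatrices gives
\begin{equation}\label{eq:round}
\det G_\x\le F(\x)\le\det G_\x+n\,22^n2^{-8n}\le\det G_\x+8^{-n}.
\end{equation}

\emph{Part (a).} Let $Q$ be the $d\times d$ matrix whose rows are the vectors selected by $\x^\xi$, in order. Let $z\in\R^d$ have $z_1=1$ and be orthogonal to the rows from steps $2,\dots,d$. Then $z_2=-\beta$, and $z_j=z_{j-2}$ at any step $j\ge3$ without a site. At a multiplicative site $i$ we have $z_j=\exp(u_i\xi_i)z_{j-2}$. At an additive site $i$ we have $z_j=z_{j-2}+u_i\xi_iz_{j-1}$.

So the odd coordinates hold the running product, and the even coordinates accumulate the sum that defines $\Phi$. In particular, $z_d=s(\xi)-\beta$.

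Because $z_1=1$, replacing the first column of $Q$ by $Qz=(0,\dots,0,z_d)^T$ preserves the determinant. Deleting the first column and the last row leaves a unit lower triangular matrix. Hence
\[
\det G_{\x^\xi}=(\det Q)^2=(s(\xi)-\beta)^2\le4,
\]
and (a) follows from \eqref{eq:round}.

\emph{Part (b).} At each site where both vectors are selected, subtract the first from the second. This preserves the Gram determinant, and the difference has norm at most $2/m$. Hadamard's inequality gives $\det G_\x\le3^n(2/m)^{2D}$. Now apply \eqref{eq:round}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
First convert the SPN to one with fan-in at most two and at most $S'=2S+1$ nodes. We claim the following for any such SPN over a variable set $U$ with $|U|\ge3$. Its output is a sum of at most $S'$ terms $gh$. In each term, $g$ and $h$ are computed by such SPNs over complementary subsets of $U$, each of size between $|U|/3$ and $2|U|/3$.

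If the scope of the root has size at most $2|U|/3$, enlarge it to a set of size $\lfloor2|U|/3\rfloor$ and take $h=1$. Otherwise descend from the root, always moving to a child of largest scope. We reach a node $v$ whose scope $Y$ satisfies $|U|/3<|Y|\le2|U|/3$.

Define $h_v=1$, and define $h_u$ at each ancestor $u$ of $v$ as follows. At a sum, take the weighted sum of $h_{u'}$ over the children $u'$ that lead to $v$. At a product, exactly one child $u'$ leads to $v$, by decomposability; multiply $h_{u'}$ by the other child. This gives an SPN over $U\setminus Y$ with at most $S'$ nodes. If $g_v$ is the function computed at $v$, induction along the circuit shows that
\[
\A=g_v\,h_{\mathrm{root}}+\A|_{v=0}.
\]
Replace $v$ by the constant $0$ and repeat. Each repetition removes a nonconstant node other than the root. So there are at most $S'$ terms in all, which proves the claim.

Apply the claim recursively to both factors, to depth $25$. For large $k$, all the variable sets involved have at least three elements. We obtain at most $(S')^{q-1}$ terms with $q=2^{25}$ factors each. Every part has size at most $(2/3)^{25}\cdot161k<k/128$.
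\end{proof}

Lemma~\ref{lem:shift} rests on the following estimate for four consecutive segments.

\begin{lem}\label{lem:smooth}
Let $f_1,\dots,f_4$ be nonnegative functions supported on $[0,1]$, each bounded by $\Lambda$ and with integral at most $1$. Let $h(z,w)$ be the density of the image of $\prod_if_i(\sigma_i)\,d\sigma_i$ under the map
\[
(\sigma_1,\dots,\sigma_4)\mapsto(z,w)=\big(\sigma_2+\sigma_4,\ \sigma_1+e^{\sigma_2}\sigma_3\big).
\]
Then, for $0\le\tau\le1$,
\[
\iint|h(z,w-\tau)-h(z,w)|\,dw\,dz\le16\Lambda^3\sqrt\tau .
\]
\end{lem}

\begin{proof}
Write $\hat f(t)=\int f(w)e^{-2\pi\mathrm itw}\,dw$. Transforming $h$ in its second variable gives
\[
\hat h(z,t)=\hat f_1(t)\int_0^1f_2(a)f_4(z-a)\,\hat f_3(e^at)\,da .
\]
We have $\|f_i\|_2^2\le\Lambda$ for each $i$. For $t\ne0$, substitute $t'=e^at$. Since $|t'|\ge|t|$, Plancherel's theorem gives
\[
\int_0^1|\hat f_3(e^at)|^2\,da\le\frac{\|f_3\|_2^2}{|t|}\le\frac{\Lambda}{|t|}.
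\]
By Cauchy--Schwarz, $|\hat h(z,t)|^2\le\Lambda^5|\hat f_1(t)|^2/|t|$. Also $|e^{-2\pi\mathrm it\tau}-1|^2\le4\pi|t|\tau$. A second use of Plancherel's theorem yields, for each $z$,
\[
\int|h(z,w-\tau)-h(z,w)|^2\,dw\le4\pi\tau\Lambda^5\|f_1\|_2^2\le4\pi\tau\Lambda^6 .
\]
The integrand is supported on $z\in[0,2]$ and $w\in[0,5]$. By Cauchy--Schwarz, the double integral in the statement is at most $2\sqrt{20\pi\tau}\,\Lambda^3\le16\Lambda^3\sqrt\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Each group of four variables can absorb the shift, except on a set of small mass. Whatever one group fails to absorb is passed to the next, so the errors multiply.

Put $\Phi_9=0$, and for $j=8,\dots,1$ put
\[
\Phi_j=\sigma_{4j-3}+e^{\sigma_{4j-2}}\sigma_{4j-1}+e^{\sigma_{4j-2}+\sigma_{4j}}\,\Phi_{j+1}.
\]
Then $\Phi_1=\Phi$. Let $\nu_j$ be the image of $\mu_{4j-3}\times\dots\times\mu_{32}$ under $\Phi_j$, and let $\nu_9$ be the unit mass at $0$. Write $\omega=16\Lambda^3\sqrt\delta$. We prove by downward induction on $j$ that
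\begin{equation}\label{eq:ind}
\nu_j(E+\tau)\le(9-j)\,\nu_j(E)+\omega^{9-j}\qquad\text{for all Borel }E\text{ and all }0\le\tau\le\delta .
\end{equation}
For $j=9$ the right side equals $1$, so the claim holds.

For $j\le8$, let $h$ be the density of Lemma~\ref{lem:smooth} for $\mu_{4j-3},\dots,\mu_{4j}$. For every Borel set $B$,
\[
\nu_j(B)=\iint h(z,w)\,\nu_{j+1}\big(e^{-z}(B-w)\big)\,dw\,dz .
\]
Split $h=h'+h''$, where $h'(z,w)=\min\{h(z,w),h(z,w-\tau)\}$. Then $0\le h''\le h$, and $\iint h''\le\omega$ by Lemma~\ref{lem:smooth}.

Take $B=E+\tau$. The contribution of $h'$ is at most
\[
\iint h(z,w-\tau)\,\nu_{j+1}\big(e^{-z}(E-(w-\tau))\big)\,dw\,dz=\nu_j(E).
\]
For $h''$, note that $z\ge0$ on the support of $h$, so $0\le e^{-z}\tau\le\delta$. The induction hypothesis gives
\[
\nu_{j+1}\big(e^{-z}(E-w)+e^{-z}\tau\big)\le(8-j)\,\nu_{j+1}\big(e^{-z}(E-w)\big)+\omega^{8-j}.
\]
Integrating against $h''$ gives at most $(8-j)\nu_j(E)+\omega^{9-j}$. Adding the two contributions proves \eqref{eq:ind}. The lemma is the case $j=1$ and $\tau=\delta$.
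\end{proof}

\end{document}
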